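# A Short Proof of the Stereographic Reduction for Constrained Stabilization on the $n$-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkane and Dimarogonas reduced stabilization on the $n$-sphere under conic constraints to navigation among balls in $\mathbb R^n$. We give a short, self-contained proof of their theorem under the same assumptions. The system is driftless and fully actuated away from the projection pole, the forbidden zones have disjoint closures, and one zone is centered at the pole. The proof factors the input matrix through the Jacobian of the inverse stereographic projection. This gives both the rank condition needed by the static feedback and a one-to-one correspondence between closed-loop solutions, so the converse of the theorem follows as well.

**Key words:** Constrained control; unit $n$-sphere; stereographic projection; sphere world; feedback equivalence.

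## 1 Introduction

The pointing direction of a rigid body (Bullo et al., 1995) and the thrust direction of an aerial vehicle (Hua et al., 2009) are unit vectors, so their control is naturally posed on a sphere. Some directions must often be avoided, for example to protect a sensor from the sun. Lee and Mesbahi (2014) enforced such restrictions with barrier potentials for attitude control. More recently, Sawant and Tayebi (2025, 2026) designed feedback directly on the $n$-sphere for star-shaped forbidden zones.

Berkane and Dimarogonas (2019) instead proved a transfer theorem for conic zones. It turns any static feedback that safely stabilizes a single integrator in the associated Euclidean sphere world into one that does the same on the sphere. Their proof, the only one we know of, has three parts. First, it computes the Jacobian of the stereographic projection and its kernel, and applies a formula for the rank of a product. Second, it derives an exact formula for projected distances and estimates it trigonometrically. Third, it invokes the comparison theorem for stability preserving mappings of Michel et al. (2001, Theorem 3.4.1).

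In this note we prove the same theorem without any of these three parts. We observe that the input matrix of the system equals the Jacobian of the *inverse* projection times the input matrix in projected coordinates. This follows from the chain rule, and neither Jacobian has to be computed. The factorization gives the rank condition and shows that the two closed loops are one equation written in two sets of coordinates. Invariance, asymptotic stability and the region of attraction then carry over by continuity. Only exponential stability needs an estimate, which the mean value inequality provides.

The tools are classical. The formulas for the projection are in Helmke and Moore (1996), and the correspondence between integral curves of related smooth vector fields is in Lee (2013, Proposition 9.6). Transporting a controller through a diffeomorphism underlies Koditschek and Rimon (1990), Vasilopoulos and Koditschek (2018) and Rana et al. (2020). The control law, the description of the sphere world and the compactness argument for the input bound are due to Berkane and Dimarogonas. Our contribution is the shorter derivation and the converse. No result from these references is used in the proofs.

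**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I_n$ for the identity matrix, and $\nabla f$ for the Jacobian matrix of $f$. The last coordinate vector of $\mathbb R^{n+1}$ is $e_{n+1}$, and $J_n:=[\,I_n\ \ 0\,]\in\mathbb R^{n\times(n+1)}$. A matrix $A$ of full row rank has the right inverse $A^+:=A^\top(AA^\top)^{-1}$.

## 2 Problem Formulation

Let $\mathbb S^n:=\{x\in\mathbb R^{n+1}:\|x\|=1\}$, with tangent spaces $\mathsf T_x\mathbb S^n:=\{z:x^\top z=0\}$. The geodesic distance $\mathbf d(x,y):=\arccos(x^\top y)$ is the length of a shortest curve on $\mathbb S^n$ from $x$ to $y$. The system is

$$\dot x=\Pi(x)u,\qquad x\in\mathbb S^n,\quad u\in\mathbb R^m, \tag{1}$$

where $\Pi$ is a smooth $(n+1)\times m$ matrix function with $\mathrm{Im}\,\Pi(x)\subseteq\mathsf T_x\mathbb S^n$. Given axes $a_i\in\mathbb S^n$ and angles $\theta_i\in(0,\pi/2)$ for $i\in\mathbb I:=\{0,\dots,I\}$, the forbidden zones and the free space are

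$$\mathcal O_i:=\{x\in\mathbb S^n:a_i^\top x>\cos\theta_i\},\qquad \mathcal M:=\mathbb S^n\setminus\bigcup_{i\in\mathbb I}\mathcal O_i .$$

Put $\mathcal U:=\mathbb S^n\setminus\{e_{n+1}\}$, and let $x_d$ denote the target. The hypotheses are those of Berkane and Dimarogonas (2019).

**Assumption 1.**

1. $\Pi(x)$ has rank $n$ at every $x\in\mathcal U$.
2. $a_i^\top a_j<\cos(\theta_i+\theta_j)$ whenever $i\ne j$.
3. $a_0=e_{n+1}$.
4. The initial state lies in $\mathcal M$, and $x_d$ lies in the interior of $\mathcal M$.

By item 3, $\mathcal M$ is a compact subset of $\mathcal U$.

We require no regularity of the feedback and no uniqueness of solutions. A *solution* is a locally absolutely continuous curve on an interval $[0,T)$, $0<T\le\infty$, that lies in the domain of the feedback and satisfies the closed-loop equation almost everywhere. The proofs apply unchanged to classical solutions. We use the following standard terms, with neighborhoods taken relative to the free space.

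- A set is *forward invariant* if no solution starting in it leaves it.
- The target is an *equilibrium* if the constant curve at the target is a solution. It is *stable* if, for each of its neighborhoods $V$, all solutions starting in some neighborhood $W$ of it stay in $V$.
- The *region of attraction* is the set of free states from which solutions exist and every maximal solution is defined on $[0,\infty)$ and tends to the target.
- A stable equilibrium is *asymptotically stable* if its region of attraction contains a neighborhood of it.
- It is *exponentially stable* if, in addition, there are $c,\lambda>0$ such that the distance $\rho(t)$ to the target obeys $\rho(t)\le c\exp(-\lambda t)\rho(0)$ along all solutions starting in some neighborhood of it.

**Problem 1.** Under Assumption 1, find a feedback $u=\kappa(x,x_d)$ for (1) such that $\mathcal M$ is forward invariant and $x_d$ is an asymptotically (or exponentially) stable equilibrium. Its region of attraction is denoted by $\mathcal R(x_d)\subseteq\mathcal M$.

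## 3 Main Results

On the open half-space $\mathcal H:=\{x\in\mathbb R^{n+1}:e_{n+1}^\top x<1\}$, define the smooth map

$$\psi(x):=\frac{J_nx}{1-e_{n+1}^\top x}.$$

Its restriction to $\mathcal U=\mathbb S^n\cap\mathcal H$ is the stereographic projection. For $x\in\mathcal U$, let $\Sigma(x):=\nabla\psi(x)\Pi(x)\in\mathbb R^{n\times m}$.

**Lemma 1.** *Let item 1 of Assumption 1 hold.*

*(i) The map $\psi:\mathcal U\to\mathbb R^n$ is a bijection with the smooth inverse*

$$\varphi(\xi):=\frac{(2\xi,\ \|\xi\|^2-1)}{1+\|\xi\|^2}. \tag{2}$$

*(ii) For $x=\varphi(\xi)$, the matrix $\nabla\varphi(\xi)$ is injective, $\Sigma(x)$ has full row rank, and*

$$\Pi(x)=\nabla\varphi(\xi)\,\Sigma(x). \tag{3}$$

**Proof.** (i) The points of $\mathcal H$ that $\psi$ sends to $\xi$ are $x=(s\xi,1-s)$ with $s>0$. They satisfy $\|x\|^2-1=s\big(s(1+\|\xi\|^2)-2\big)$. Exactly one of them is therefore on the sphere, namely the one with $s=2/(1+\|\xi\|^2)$. This point is (2).

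(ii) Differentiating $\psi(\varphi(\xi))=\xi$ and $\|\varphi(\xi)\|^2=1$ gives

$$\nabla\psi(x)\nabla\varphi(\xi)=I_n,\qquad x^\top\nabla\varphi(\xi)=0 .$$

So the $n$ columns of $\nabla\varphi(\xi)$ are independent and tangent, and they form a basis of $\mathsf T_x\mathbb S^n$. The columns of $\Pi(x)$ are tangent too, so $\Pi(x)=\nabla\varphi(\xi)C$ for some matrix $C$. Multiplying on the left by $\nabla\psi(x)$ yields $C=\Sigma(x)$, which proves (3). Finally, (3) gives $\mathrm{rank}\,\Sigma(x)\ge\mathrm{rank}\,\Pi(x)=n$. ∎

Let $\tilde{\mathcal M}:=\psi(\mathcal M)$. The next lemma identifies this set as a sphere world, that is, a closed ball from which separated interior balls have been removed. It describes the setting of Problem 2 below and plays no other role in the theorem.

**Lemma 2.** *Let Assumption 1 hold, and set*

$$\delta_i:=\cos\theta_i-e_{n+1}^\top a_i,\qquad c_i:=\frac{J_na_i}{\delta_i},\qquad r_i:=\frac{\sin\theta_i}{|\delta_i|}.$$

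*Then $\tilde{\mathcal M}$ is the complement in $\mathbb R^n$ of the union of the sets $\{\|\xi\|>\cot(\theta_0/2)\}$ and $\{\|\xi-c_i\|<r_i\}$, $1\le i\le I$. These sets have pairwise disjoint closures.*

**Proof.** We have $\delta_0<0$, $c_0=0$ and $r_0=\cot(\theta_0/2)$. For $i\ge1$, we have $\delta_i>0$ because $e_{n+1}^\top a_i<\cos(\theta_0+\theta_i)<\cos\theta_i$. Substituting (2) and completing the square with $\|J_na_i\|^2=1-(e_{n+1}^\top a_i)^2$ gives, for every $i$,

$$\begin{aligned}(1+\|\xi\|^2)\big(\cos\theta_i-a_i^\top\varphi(\xi)\big)&=\delta_i\|\xi\|^2-2\xi^\top J_na_i+\cos\theta_i+e_{n+1}^\top a_i\\&=\delta_i\big(\|\xi-c_i\|^2-r_i^2\big).\end{aligned}$$

The left side is negative exactly when $\varphi(\xi)\in\mathcal O_i$, which gives the stated sets. It is nonpositive exactly when $\mathbf d(\varphi(\xi),a_i)\le\theta_i$. This cannot hold for two distinct indices $i,j$, since $\mathbf d(a_i,a_j)>\theta_i+\theta_j$. ∎

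Put $\xi_d:=\psi(x_d)$. This is an interior point of $\tilde{\mathcal M}$, because $\psi:\mathcal U\to\mathbb R^n$ is a homeomorphism.

**Problem 2.** Find a feedback $v=\tilde\kappa(\xi,\xi_d)$ for $\dot\xi=v$ such that $\tilde{\mathcal M}$ is forward invariant and $\xi_d$ is an asymptotically (or exponentially) stable equilibrium. Its region of attraction is denoted by $\tilde{\mathcal R}(\xi_d)\subseteq\tilde{\mathcal M}$.

Let $\tilde\kappa(\cdot,\xi_d)$ be any feedback defined on a set $\mathcal D$ with $\tilde{\mathcal M}\subseteq\mathcal D\subseteq\mathbb R^n$. By Lemma 1, we may define

$$\kappa(x,x_d):=\Sigma(x)^+\tilde\kappa(\psi(x),\xi_d),\qquad x\in\varphi(\mathcal D). \tag{4}$$

The following result is Theorem 1 of Berkane and Dimarogonas (2019), with the converse implication added.

**Theorem 1.** *Under Assumption 1, the feedback (4) solves Problem 1 if and only if $\tilde\kappa$ solves Problem 2, with the same type of stability (asymptotic or exponential). In that case*

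$$\mathcal R(x_d)=\varphi\big(\tilde{\mathcal R}(\xi_d)\big).$$

*Moreover, if $\tilde\kappa(\cdot,\xi_d)$ is bounded on $\tilde{\mathcal M}$, then $\kappa(\cdot,x_d)$ is bounded on $\mathcal M$.*

**Proof.** *Solutions.* Consider curves $\xi(\cdot)$ in $\mathcal D$ and $x(\cdot)$ in $\varphi(\mathcal D)$ related by $x=\varphi(\xi)$, or equivalently by $\xi=\psi(x)$. Both maps are smooth, so one curve is locally absolutely continuous exactly when the other is. The chain rule, (3) and $\Sigma\Sigma^+=I_n$ give

$$\dot x-\Pi(x)\kappa(x,x_d)=\nabla\varphi(\xi)\big(\dot\xi-\tilde\kappa(\xi,\xi_d)\big). \tag{5}$$

Since $\nabla\varphi(\xi)$ is injective, $x(\cdot)$ solves its closed loop if and only if $\xi(\cdot)$ solves its own, on the same time interval. In particular, maximal solutions correspond to maximal solutions, and constant solutions to constant solutions.

*Invariance and asymptotic stability.* By this correspondence, $\mathcal M$ is forward invariant if and only if $\tilde{\mathcal M}$ is. Assume that both are. The homeomorphism $\psi:\mathcal M\to\tilde{\mathcal M}$ matches neighborhoods of $x_d$ with neighborhoods of $\xi_d$, and curves tending to $x_d$ with curves tending to $\xi_d$. Stability and attraction are defined in these terms alone. Hence $\mathcal R(x_d)=\varphi(\tilde{\mathcal R}(\xi_d))$, and $x_d$ is asymptotically stable if and only if $\xi_d$ is.

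*Exponential stability.* The convex hulls of $\mathcal M$ and $\tilde{\mathcal M}$ are compact, and the first lies in $\mathcal H$. Let $L$ bound $\|\nabla\psi\|$ on the first hull and $\|\nabla\varphi\|$ on the second. Take $x\in\mathcal M$ and $\xi=\psi(x)$. The image of the segment $[x,x_d]$ under $\psi$ has length at most $L\|x-x_d\|\le L\,\mathbf d(x,x_d)$. The image of the segment $[\xi,\xi_d]$ under $\varphi$ is a curve on $\mathbb S^n$ of length at most $L\|\xi-\xi_d\|$. Thus

$$\|\xi-\xi_d\|\le L\,\mathbf d(x,x_d),\qquad \mathbf d(x,x_d)\le L\|\xi-\xi_d\|. \tag{6}$$

An exponential bound with constants $(c,\lambda)$ along either curve therefore gives one with constants $(L^2c,\lambda)$ along the other.

*Boundedness.* The matrix $\Sigma^+=\Sigma^\top(\Sigma\Sigma^\top)^{-1}$ is continuous on the compact set $\mathcal M$, hence bounded there. The last claim follows from (4). ∎

The proof also shows that existence, uniqueness and completeness of solutions, and the exponential rate, are shared by the two closed loops. Since $\varphi$ is Lipschitz on $\tilde{\mathcal M}$, it sends null sets to sets of zero surface measure. An almost global solution of Problem 2 thus gives an almost global solution of Problem 1.

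We record two consequences. The first is due to Berkane and Dimarogonas (2019).

**Corollary 1 (single constraint).** *Let Assumption 1 hold with $I=0$, and let $\gamma>0$. Under $u=-\gamma\Sigma(x)^+(\psi(x)-\psi(x_d))$, the set $\mathcal M$ is forward invariant and $x_d$ is exponentially stable, with an exponential bound valid on all of $\mathcal M$.*

**Proof.** For $\tilde\kappa=-\gamma(\xi-\xi_d)$, the solutions are $\xi(t)=\xi_d+\exp(-\gamma t)(\xi(0)-\xi_d)$. By Lemma 2 the set $\tilde{\mathcal M}$ is a ball, so by convexity it is forward invariant. Apply Theorem 1 and (6). ∎

The second says that every solution of Problem 1 arises from Problem 2, as far as its closed loop is concerned.

**Corollary 2 (no loss in the reduction).** *Let Assumption 1 hold, and let $\kappa_0$ be any feedback solving Problem 1. Then $\tilde\kappa(\xi,\xi_d):=\Sigma(\varphi(\xi))\,\kappa_0(\varphi(\xi),x_d)$ solves Problem 2, and the associated feedback (4) has the same closed loop on $\mathcal M$ as $\kappa_0$.*

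**Proof.** The feedback (4) is $\kappa=\Sigma^+\Sigma\kappa_0$, and (3) gives $\Pi\Sigma^+\Sigma=\Pi$. So $\Pi\kappa=\Pi\kappa_0$ at every point of $\mathcal U$ where $\kappa_0$ is defined. Solutions for $\kappa_0$ that start in $\mathcal M$ remain in $\mathcal M\subset\mathcal U$, so $\kappa$ also solves Problem 1. Theorem 1 now applies. ∎

**Remark 1.** The proof of Theorem 1 does not use the shape of the zones. It holds for any compact free space $\mathcal M\subset\mathcal U$ with $x_d$ in its interior, although $\psi(\mathcal M)$ then need not be a sphere world.

## 4 Example

Consider the spherical pendulum kinematics $\dot x=x\times u$ on $\mathbb S^2$, the example treated by Berkane and Dimarogonas (2019). The factorization (3) recovers their control law without inverting a matrix.

By Lemma 1, the equation $\Sigma(x)u=v$ is equivalent to $x\times u=w$, where $w:=\nabla\varphi(\xi)v$ is tangent at $x$. The solution of least norm is $\Sigma(x)^+v$ for the first equation and $w\times x$ for the second, so these two vectors coincide. Differentiating (2) gives

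$$w=(1-x_3)J_2^\top v-(x^\top J_2^\top v)(x-e_3),$$

where $x_3=e_3^\top x$. With $v=\tilde\kappa(\psi(x),\xi_d)$, the feedback (4) is therefore

$$u=\big((1-x_3)J_2^\top v+(x^\top J_2^\top v)\,e_3\big)\times x .$$

Since $\|x-e_3\|^2=2(1-x_3)$, expanding $\|w\|^2$ shows that $\|u\|=\|w\|=(1-x_3)\|v\|$. For this system, the input bound of Theorem 1 can thus be taken as $\|u\|\le2\|v\|$, whatever the number and size of the zones.

## References

Berkane, S. and Dimarogonas, D. V. (2019). Constrained stabilization on the $n$-sphere. arXiv:1910.01498. Journal version in *Automatica*.

Bullo, F., Murray, R. M., and Sarti, A. (1995). Control on the sphere and reduced attitude stabilization. *IFAC Proceedings Volumes*, 28(14):495–501.

Helmke, U. and Moore, J. B. (1996). *Optimization and Dynamical Systems*. Springer.

Hua, M. D., Hamel, T., Morin, P., and Samson, C. (2009). A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones. *IEEE Transactions on Automatic Control*, 54(8):1837–1853.

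Koditschek, D. E. and Rimon, E. (1990). Robot navigation functions on manifolds with boundary. *Advances in Applied Mathematics*, 11(4):412–442.

Lee, J. M. (2013). *Introduction to Smooth Manifolds*, second edition. Springer.

Lee, U. and Mesbahi, M. (2014). Feedback control for spacecraft reorientation under attitude constraints via convex potentials. *IEEE Transactions on Aerospace and Electronic Systems*, 50(4):2578–2592.

Michel, A. N., Wang, K., and Hu, B. (2001). *Qualitative Theory of Dynamical Systems: The Role of Stability Preserving Mappings*, second edition. CRC Press.

Rana, M. A., Li, A., Fox, D., Boots, B., Ramos, F., and Ratliff, N. (2020). Euclideanizing flows: Diffeomorphic reduction for learning stable dynamical systems. arXiv:2005.13143.

Sawant, M. and Tayebi, A. (2025). Constrained stabilization on the $n$-sphere with conic and star-shaped constraints. arXiv:2509.02487.

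Sawant, M. and Tayebi, A. (2026). Dynamic constrained stabilization on the $n$-sphere (extended version). arXiv:2603.27382.

Vasilopoulos, V. and Koditschek, D. E. (2018). Technical report: Reactive navigation in partially known non-convex environments. arXiv:1807.08432.
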